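\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\conv}{conv}

\title{Capacity-Optimal Learning from Imprecise Annotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
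A credal label confines the labelling distribution to a convex set, and the ambiguity inside that set survives any amount of data. Wang and Chau bound the resulting excess cross-entropy by statistical terms plus $L\bar d$, where $L$ bounds the spread of the model's logits and $\bar d$ is the mean total-variation diameter of the labels. We determine the optimal penalty. With $K$ classes, an improper learner competes with an arbitrary model class at a penalty that is at most the mean Shannon capacity of the labels, and at most
\[
\bar d\,\log\frac{Ke^L}{e^L+K-1}\;\le\;\bar d\,\min\{(1-1/K)L,\ \log K\}.
\]
The constant on the left is exactly minimax for all $K$, $L$ and $\bar d$. Without a logit bound, the mean capacity is exactly minimax for every credal kernel. Our guarantee holds with high probability, needs no boundedness assumption, and allows random labels that cover the truth only in conditional mean. It also gives fast rates: for $M$ models, the expected excess risk exceeds the penalty by at most $(\log M)/n$, which is optimal in order. We further show that the pessimistic--optimistic classifier of Wang and Chau can lose the full amount $L\bar d$, so a different learner is required.
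\end{abstract}

% ----------------------------------------
\section{Introduction}

Annotations often narrow down the distribution of a label without determining it. A \emph{credal label} records this as a closed convex set of distributions~\citep{lienen2021,campagner2023}. Different truths can then generate identical training data, so a learning guarantee must contain a term that does not vanish with the sample size. We call this term the \emph{imprecision penalty}.

\citet{wang2026} proved such a guarantee for their pessimistic--optimistic credal classifier (POCC). Its penalty is $L\bar d$, the product of a bound $L$ on the spread of the logits and the mean diameter $\bar d$ of the labels. The factor $L$ belongs to the model, and it is large for any model that can be confident. With ten classes, logits in $[-10,10]$ and $\bar d=0.2$, the penalty is $4$ nats, although the uniform prediction has risk $\log 10\approx2.3$. The guarantee also has an estimation term of order $n^{-1/2}$, and it requires almost every label to contain the true distribution.

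We ask how much of this cost is due to the annotations themselves. The answer comes from viewing a credal label as a noisy channel: the input is a member of the set, and the output is a class drawn from that member. We show that the capacity of this channel bounds the penalty for every model class. The class may be misspecified, and the map from inputs to credal labels may be too irregular to learn. Our contributions are as follows.

$\bullet\quad$ \textbf{A mixture inequality for credal labels.} We bound the exponential moment of the worst-case regret of a mixture against its components (Proposition~\ref{prop:mix}). This leads to an explicit weight update for finite classes and a minimax learner for general classes.

$\bullet\quad$ \textbf{A generalisation bound with the optimal penalty and fast rates.} Theorem~\ref{thm:main} replaces $L$ by $\log\frac{Ke^L}{e^L+K-1}$, or by less when the labels have small capacity. Its confidence term is of order $1/n$ for bounded logits and $(\log n)/n$ otherwise. It covers random labels that are valid in conditional mean, a case that \citet{wang2026} left open.

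$\bullet\quad$ \textbf{Matching lower bounds.} No learner improves the penalty, even by a constant factor (Theorem~\ref{thm:lower}). Our learner and complexity measure differ from those of \citet{wang2026}, and Proposition~\ref{prop:necessary} shows that neither of theirs could be kept.

% ----------------------------------------
\section{Background}

\textbf{Probabilistic Classification.}
Let $\Delta^{K-1}$ be the simplex on $K\ge2$ classes, with vertices $e_k$ and centre $u$. Logarithms are natural and act coordinatewise on vectors. The cross-entropy of a prediction $p$ against a target $q$ is $\ell(p,q)=-\inner{q}{\log p}$, and $H(q)=\ell(q,q)$. For an input $X$ with values in $\mathcal X$ and true labelling distribution $p_0(X)$, the risk of $f$ is $R_0(f)=\E\,\ell(f(X),p_0(X))$.

We compare with a class $\cF=\{f_s=\softmax\circ s:s\in\cS\}$, where $\cS$ is a non-empty set of measurable logit maps $\mathcal X\to\mathbb R^K$. For measurability, we assume that $\cS$ has a countable subset that is dense under pointwise convergence. For $L\in(0,\infty]$, let
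\[
\cA_L=\Big\{p\in\Delta^{K-1}:\ \min_kp_k>0,\ \ \max_k\log p_k-\min_k\log p_k\le L\Big\}.
\]
This set is convex, and compact when $L<\infty$. Throughout, $L$ is such that all $f\in\cF$ take values in $\cA_L$. The choice $L=\infty$ is always allowed.

\textbf{Credal Labels and Their Size.}
Let $\cQ$ be the compact space of non-empty closed convex subsets of $\Delta^{K-1}$ under the Hausdorff metric. A \emph{credal kernel} is a measurable map $\mathcal X\to\cQ$. With $\TV(q,q')=\frac12\|q-q'\|_1$, the diameter and the Shannon capacity of $Q\in\cQ$ are
\[
d(Q)=\max_{q,q'\in Q}\TV(q,q'),\qquad
\Capa(Q)=\sup\sum_iv_i\KL(q_i\|\bar q).
\]
The supremum runs over finite mixtures $\bar q=\sum_iv_iq_i$ of points $q_i\in Q$, and the sum equals $H(\bar q)-\sum_iv_iH(q_i)$. Both functionals are continuous on $\cQ$, the second because $H$ is uniformly continuous.

\textbf{The Existing Guarantee.}
POCC fits two heads $f_{-,\theta}$ and $f_{+,\theta}$ by minimising the sample mean of
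\[
j_\theta(x)=\tfrac12\Big(\max_{q\in Q(x)}\ell(f_{-,\theta}(x),q)+\min_{q\in Q(x)}\ell(f_{+,\theta}(x),q)\Big),
\]
and predicts with their average $\bar f$. Let $\cF$ consist of the predictors that both heads can output at once. Assume a fixed kernel with $p_0(X)\in Q(X)$ almost surely, heads in $\cA_L$ with $L<\infty$, and losses at most $B$ on admissible targets. The main theorem of \citet{wang2026} states that, with probability at least $1-\delta$,
\begin{equation}
R_0(\bar f)-\inf_{f\in\cF}R_0(f)\le L\bar d+4\mathfrak R_n(\mathcal J_Q)+2B\sqrt{\frac{\log(2/\delta)}{2n}}+\eta_n .
\label{eq:source}
\end{equation}
Here $\bar d=\E\,d(Q(X))$, $\mathfrak R_n(\mathcal J_Q)$ is the expected absolute Rademacher complexity of $\mathcal J_Q=\{j_\theta\}$, and $\eta_n$ is the optimisation error. To our knowledge, this is the best available bound for general classes in this setting. Diameter penalties also appear in \citet{caprio2024} and \citet{venkatesh2026}, and the latter prove a lower bound of half the diameter for the zero--one loss. Appendix~\ref{app:related} discusses further work and the origins of our tools.

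% ----------------------------------------
\section{Regret-Based Learning from Credal Supervision}
\label{sec:method}

Two predictions can have the same best-case and worst-case losses while performing very differently on the true target. We therefore compare predictions on a common target and take the worst case afterwards.

\begin{definition}[Credal Regret and Imprecision Penalty]
For $Q\in\cQ$ and $p,g\in\cA_\infty$, the \emph{credal regret} of $g$ against $p$ is
\[
r_Q(p,g)=\max_{q\in Q}\{\ell(g,q)-\ell(p,q)\}=\max_{q\in Q}\inner{q}{\log p-\log g}.
\]
The \emph{imprecision penalty} of $Q$ is
\[
\kappa_L(Q)=\min\{\Capa(Q),\ \Lambda_{K,L}\,d(Q)\},\qquad
\Lambda_{K,L}=-\log\Big(\frac1K+\frac{K-1}{K}e^{-L}\Big).
\]
\end{definition}

For finite $L$ we have $\Lambda_{K,L}=\log\frac{Ke^L}{e^L+K-1}$. This constant increases with $K$ and $L$. It is at most $\Lambda_{K,\infty}=\log K$, and at most $(1-1/K)L$ by Jensen's inequality. All our upper bounds rest on the next result.

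\begin{proposition}[Mixture Inequality]
\label{prop:mix}
Let $p_1,\dots,p_m\in\cA_L$, let $w$ be a probability vector, and put $g=\sum_iw_ip_i$. For every $Q\in\cQ$,
\[
\sum_{i=1}^mw_i\exp r_Q(p_i,g)\le\exp\kappa_L(Q).
\]
\end{proposition}

The mixture $g$ does not depend on $Q$. This matters because no credal label is available at a test input. The capacity half of the bound is the variational formula of \citet{arimoto1972} and \citet{blahut1972}, read as a statement about regret. For the diameter half, we add an optimally chosen amount of noise to the channel input. This lowers the information transmitted, at a cost controlled by $L$. The details are in Appendix~\ref{app:mix}.

\subsection{An Explicit Classifier for Finite Classes}

Suppose $|\cF|=M$ and the data are $(X_1,Q_1),\dots,(X_n,Q_n)$. Fix a step size $\beta\in(0,1]$ and let $w_1$ be uniform on $\cF$. For $t=1,\dots,n$, set $g_t=\sum_fw_t(f)f$ and
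\begin{equation}
\begin{gathered}
\rho_t(f)=r_{Q_t}(f(X_t),g_t(X_t)),\qquad
U_t(f)=\frac{e^{\rho_t(f)}}{\sum_{f'}w_t(f')e^{\rho_t(f')}},\\
w_{t+1}(f)=w_t(f)\big(1-\beta+\beta U_t(f)\big).
\end{gathered}
\label{eq:update}
\end{equation}
Each $w_t$ is a probability vector. The output is $\widehat f_{n,\beta}=n^{-1}\sum_{t\le n}g_t$. A step solves $M$ linear maximisations over $Q_t$ and never computes a capacity. For hard labels and $\beta=1$, the update is Bayes' rule.

\subsection{A Minimax Classifier for General Classes}
\label{sec:general}

\paragraph{Smoothing.}
Put $L_n=\min\{L,\log(1+nK)\}$. Let $\tilde f_s=f_s$ if $L_n=L$, and $\tilde f_s=(nf_s+u)/(n+1)$ otherwise. In both cases $\tilde f_s$ takes values in the compact set $\cA:=\cA_{L_n}$. Define
\begin{equation}
\xi(Q,p,g)=r_Q(p,g)-\kappa_{L_n}(Q),\qquad
\lambda=\frac1{4(3L_n+2)},\qquad
\psi_j(y)=y+j\lambda y^2 .
\label{eq:xi}
\end{equation}

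\paragraph{A Game on Known Inputs.}
Fix inputs $x_1,\dots,x_m$. In round $t$, the learner chooses $g_t\in\cA$ and an opponent then reveals some $Q_t\in\cQ$. After $m$ rounds the learner pays
\begin{equation}
\Pi=\sup_{s\in\cS}\sum_{t=1}^m\psi_2\big(\xi(Q_t,\tilde f_s(x_t),g_t)\big).
\label{eq:payoff}
\end{equation}
We fix a measurable minimax strategy, which exists by Lemma~\ref{lem:game}. The quadratic part of $\psi_2$ will absorb the sampling fluctuations.

\paragraph{Prediction.}
Given a query $x$ and $m\le n$, place $X_1,\dots,X_{m-1},x$ in some order. Run the strategy with the observed labels until the round of $x$, and record its move in that round. Let $\widehat g_m(x)$ be the average of this move over all $m!$ orders. The final predictor is
\begin{equation}
\widehat f_n=\frac1{|I|}\sum_{m\in I}\widehat g_m,\qquad I=\{m\in\mathbb N:n/2<m\le n\}.
\label{eq:learner}
\end{equation}

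% ----------------------------------------
\section{Learning Guarantees under Coverage in Mean}
\label{sec:guarantees}

We allow the label to be random given the input. The data are independent copies $Z_i=(X_i,Q_i)$ of a pair $(X,Q)$ with values in $\mathcal X\times\cQ$, and $\bar d=\E\,d(Q)$.

\textbf{Validity of the Supervision.}
Individual labels may exclude the truth, provided that they are compatible with it on average.

\begin{assumption}[Coverage in Conditional Mean]
\label{ass:mean}
There is a random vector $q^\circ$, jointly distributed with $(X,Q)$ and possibly unobserved, such that $q^\circ\in Q$ and $\E[q^\circ\mid X]=p_0(X)$ almost surely.
\end{assumption}

The coverage condition behind~\eqref{eq:source} is the special case $q^\circ=p_0(X)$. Ordinary sampled labels are the case $Q=\{e_Y\}$.

\textbf{Generalisation for Arbitrary Classes.}
With independent uniform signs $\sigma_{ik}$, let
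\[
\widehat{\mathfrak R}_n=\E_\sigma\sup_{s\in\cS}\frac1n\sum_{i=1}^n\sum_{k=1}^K\sigma_{ik}s_k(X_i).
\]
This is the quantity through which Rademacher complexities of multiclass loss classes are commonly bounded~\citep{maurer2016}. Let $N(\varepsilon)$ be the least number of closed $\varepsilon$-balls, centred in $\cS$, that cover $\cS$ in the seminorm $\|s\|_n=(n^{-1}\sum_i\|s(X_i)\|_\infty^2)^{1/2}$. Put
\[
\widehat{\mathfrak D}_n=\inf_{0<a\le\gamma}\Big\{a+\frac1{\sqrt n}\int_a^\gamma\sqrt{\log N(\varepsilon)}\,d\varepsilon+\gamma^2+\frac{(1+L_n)\log N(\gamma)}n\Big\}.
\]

\begin{theorem}[Generalisation with the Optimal Penalty]
\label{thm:main}
There is a universal constant $c$ with the following property. Let $L\in(0,\infty]$ and $\delta\in(0,1)$, and suppose that Assumption~\ref{ass:mean} holds. With probability at least $1-\delta$, the predictor~\eqref{eq:learner} satisfies
\begin{equation}
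R_0(\widehat f_n)\le\inf_{f\in\cF}R_0(f)+\E\,\kappa_L(Q)+c\min\{\widehat{\mathfrak R}_n,\widehat{\mathfrak D}_n\}+c\,\frac{(1+L_n)\log(e/\delta)}n .
\label{eq:main}
\end{equation}
Here $L_n\le\log(1+nK)$ and $\E\,\kappa_L(Q)\le\min\{\E\Capa(Q),\ \Lambda_{K,L}\,\bar d\}$.
\end{theorem}

The penalty enters with coefficient one. It is strictly below $L\bar d$ whenever $\bar d>0$, and it stays below $\bar d\log K$ however large the logits are. It can also be quadratic in the diameter. If all members of $Q$ have coordinates at least $\tau>0$, then bounding $\KL$ by the $\chi^2$-divergence gives $\Capa(Q)\le2d(Q)^2/\tau$.

The remaining terms can be much smaller than $n^{-1/2}$. For fixed finite $L$ and fixed $\delta$, they are $O((\log M)/n)$ for $M\ge2$ models. They are $O((D\log n)/n)$ when $\log N(\varepsilon)=O(D\log(1/\varepsilon))$, and $O(n^{-2/(2+\nu)})$ when $\log N(\varepsilon)=O(\varepsilon^{-\nu})$ with $0<\nu<2$. The proof, in Appendix~\ref{app:main}, bounds the value of the game using Proposition~\ref{prop:mix} and then converts this leave-one-out bound into a risk bound.

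\textbf{Explicit Constants for Finite Classes.}
The update~\eqref{eq:update} attains the same penalty without solving a game; see Appendix~\ref{app:finite}.

\begin{theorem}[Aggregation from Credal Labels]
\label{thm:finite}
Let $|\cF|=M$ and $L\in(0,\infty]$, and suppose that Assumption~\ref{ass:mean} holds.
\begin{enumerate}
\item[(i)] With $\beta=1$,
\[
\E R_0(\widehat f_{n,1})\le\min_{f\in\cF}R_0(f)+\E\,\kappa_L(Q)+\frac{\log M}n .
\]
\item[(ii)] Suppose that, almost surely, $\ell(f(X),q)\le B$ for all $f\in\cF$ and $q\in Q$. With $\beta=1/(B+2)$ and probability at least $1-\delta$,
\[
R_0(\widehat f_{n,\beta})\le\min_{f\in\cF}R_0(f)+\E\,\kappa_L(Q)+\frac{(B+2)\log(M/\delta)}n .
\]
\end{enumerate}
\end{theorem}

\textbf{Specialisation to Relaxed Soft Labels.}
Following \citet{lienen2021}, \citet{wang2026} turn a soft label with largest coordinate $\alpha$, attained at class $j$, into the set $Q_{\alpha,j}=\{q:q_j\ge\alpha\}$. Its diameter is $1-\alpha$, and
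\[
r_{Q_{\alpha,j}}(p,g)=\alpha\log\frac{p_j}{g_j}+(1-\alpha)\max_k\log\frac{p_k}{g_k},
\]
so a step of~\eqref{eq:update} costs $O(MK)$ operations. For logits in $[-A,A]$, our penalty is at most $\Lambda_{K,2A}\,\E[1-\alpha]$, compared with $2A\,\E[1-\alpha]$ in~\eqref{eq:source}. In the example of the introduction, it falls from $4$ nats to below $0.47$. Suppose next that the soft label is the empirical distribution of a few annotations drawn from $p_0(X)$. Then $Q_{\alpha,j}$ may exclude $p_0(X)$, in which case~\eqref{eq:source} does not apply. Assumption~\ref{ass:mean} still holds, with $q^\circ$ equal to the soft label.

% ----------------------------------------
\section{Optimality}
\label{sec:lower}

All examples in this section use a fixed kernel with $p_0(x)\in Q(x)$ and a finite $L$, so they lie within the setting of~\eqref{eq:source}. A learner may be randomised, may know $\cF$ and the input distribution, and may output any predictor $\widehat f$. Its excess risk is $R_0(\widehat f)-\inf_{f\in\cF}R_0(f)$. The proofs are in Appendices~\ref{app:lower} and~\ref{app:necessary}.

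\begin{theorem}[Matching Lower Bounds]
\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Fix $K\ge2$, $L\in(0,\infty)$, $\bar d\in[0,1]$, $n\ge1$ and an integer $0\le D\le(1-\bar d)(n+1)$. There are an input distribution and a class of $M=K^{D+1}$ predictors with values in $\cA_L$ such that every learner, for some kernel of mean diameter $\bar d$ and some $p_0$ covered by it, has expected excess risk at least
\[
\Lambda_{K,L}\,\bar d+\frac{D\,\KL(\softmax(Le_1)\,\|\,u)}{e(n+1)} .
\]
If $L\ge\log K$, the second term is at least $\log(M/K)/(68(n+1))$. If $D=0$, every learner also has, for some covered $p_0$, excess risk at least $\Lambda_{K,L}\,\bar d$ with probability at least $1/K$.
\item[(ii)] Fix any input distribution, any credal kernel $Q$ and any $\varepsilon>0$. There is a finite class with bounded logits such that, for every $n$ and every learner, some $p_0$ covered by $Q$ gives expected excess risk at least $\E\Capa(Q(X))-\varepsilon$.
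\end{enumerate}
\end{theorem}

By part (i) and Theorem~\ref{thm:finite}, $\Lambda_{K,L}$ is the best possible coefficient of $\bar d$. In the range of part (i), with $D\ge1$ and $L\ge\log K$, the minimax expected excess risk over classes of size $M$ is
\[
\Lambda_{K,L}\,\bar d+\Theta\Big(\frac{\log M}n\Big),
\]
with universal constants. By part (ii), the mean capacity is the smallest penalty that is valid for all classes, and this holds for each kernel separately.

\textbf{Two Necessary Changes.}
Theorem~\ref{thm:main} concerns a different learner from~\eqref{eq:source}, and it measures complexity on the logits instead of on $\mathcal J_Q$. Keeping either ingredient of~\eqref{eq:source} forces a coefficient of order $L$.

\begin{proposition}[Limits of the Two-Head Objective]
\label{prop:necessary}
\leavevmode
\begin{enumerate}
\item[(i)] Let $K\ge3$, $\alpha\in[1/2,1)$ and $0<\tau<L<\infty$. There is a problem with one input, the label $Q_{\alpha,1}$ and two predictors in $\cA_L$ on which exactly optimised POCC has excess risk at least $L\bar d-\tau$ for every $n$.
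\item[(ii)] Let $K=4$, $4\le L<\infty$ and $n\ge1$. There are a two-head model in $\cA_L$ and a family of problems with $\bar d=4/(L+2)$, $B=5$ and $\mathfrak R_n(\mathcal J_Q)\le3/\sqrt n$ such that every learner has expected excess risk at least $L\bar d/16$ on some problem in the family.
\end{enumerate}
\end{proposition}

% ----------------------------------------
\section{Conclusion and Future Work}

Under cross-entropy, the worst-case cost of credal supervision is the mean Shannon capacity of the labels. In terms of the mean diameter and the logit range, it is exactly $\Lambda_{K,L}\,\bar d$. One learner attains both values for arbitrary model classes, with fast statistical rates and under coverage in conditional mean.

\textbf{Limitations and Future Work.}
The learner of Section~\ref{sec:general} is not computationally efficient, and the explicit update takes time linear in the size of the class. An efficient version for neural networks remains open. Because the complexity terms differ, the right-hand side of~\eqref{eq:main} need not be smaller than that of~\eqref{eq:source} for every class and sample size. Finally, both bounds concern a single predictive distribution, and we make no claim about the quality of set-valued predictions.

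% ----------------------------------------
% ----------------------------------------
\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Related Work}
\label{app:related}

\citet{campagner2023} proves risk bounds for convex learning from credal labels under assumptions on the annotator's accuracy. \citet{agarwal2022} advocate worst-case regret in place of worst-case risk under distribution shift. For one known set of distributions, the equality of minimax relative entropy and capacity is the classical redundancy--capacity theorem~\citep[see][]{haussler1997}, and \citet{feder2021} study a misspecified version. Theorem~\ref{thm:lower}(ii) applies the classical averaging argument at each input. The classical upper bound does not carry over directly, because its optimal prediction depends on the set, which is unobserved at a test input.

The analysis of~\eqref{eq:update} follows the aggregating algorithm~\citep{vovk1990} and progressive mixtures~\citep{catoni2004}. The damped step has the form used in Soft-Bayes~\citep{orseau2017}. Correcting an online method to obtain fast rates with high probability is the approach of \citet{hoeven2023}. \citet{foster2018} used improper, smoothed predictions to reduce the dependence on the logit range in logistic regression.

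The proof of Theorem~\ref{thm:main} uses the minimax and offset-chaining method of \citet{rakhlin2014} and the contraction step of \citet{maurer2016}. The rates given by $\widehat{\mathfrak D}_n$ parallel those of \citet{rakhlin2017} for the square loss. \citet{qian2024} derive batch bounds from games with known inputs. The combination of forward and reverse martingales is due to \citet{adenali2023}; see \citet{mathiasen2026} for an agnostic version.

\section{Proof}

We use three standard facts.
\begin{enumerate}
\item[(F1)] For $q,q'\in\Delta^{K-1}$ and $h\in\mathbb R^K$, we have $\inner{q-q'}h\le\TV(q,q')(\max_kh_k-\min_kh_k)$.
\item[(F2)] \citep{cohen1993} If $q_1,\dots,q_m$ have pairwise total-variation distances at most $d$, and $v',v$ are probability vectors with $v$ positive, then $\KL(\sum_iv'_iq_i\|\sum_iv_iq_i)\le d\,\KL(v'\|v)$.
\item[(F3)] \citep{fan1953} If $(h_a)$ is a family of continuous convex real functions on a compact convex subset $C$ of a Hausdorff topological vector space, then $\min_{g\in C}\sup_ah_a(g)=\sup_\mu\min_{g\in C}\E_{a\sim\mu}h_a(g)$, where $\mu$ ranges over finitely supported distributions.
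\end{enumerate}
We also use the elementary inequality
\begin{equation}
e^{-x}\ge\frac{2-x}{2+x}=1-x+\frac{x^2}{2+x},\qquad x\ge0 .
\label{eq:pade}
\end{equation}
It is trivial for $x\ge2$, and for $x<2$ it follows from the power series of $\log\frac{1+x/2}{1-x/2}$.

\subsection{Proof of Proposition~\ref{prop:mix}}
\label{app:mix}

\begin{proof}
Finitely many positive vectors lie in some $\cA_{L'}$ with $L'<\infty$, and $\kappa_L$ is non-decreasing in $L$. We may therefore assume $L<\infty$. Write $r_i=r_Q(p_i,g)$, $S=\sum_iw_ie^{r_i}$ and $d=d(Q)$.

\emph{\textbf{Step 1: reduction to $K$ components.}}
With $g$ and the $p_i$ fixed, $S$ is linear in $w$ on the polytope $\{w\ge0:\sum_iw_ip_i=g\}$. Its $K$ equations imply $\sum_iw_i=1$. The maximum is attained at a vertex, which has at most $K$ non-zero coordinates. Hence we may assume that $m\le K$ and that all $w_i$ are positive.

\emph{\textbf{Step 2: the capacity bound.}}
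Let $q_i\in Q$ attain $r_i$. Put $v_i=w_ie^{r_i}/S$ and $\phi_{ik}=w_ip_{ik}/g_k$, so that $\sum_iv_i=1$ and $\sum_i\phi_{ik}=1$. Since $\inner{q_i}{\log\phi_i}=\log w_i+r_i=\log(v_iS)$,
\begin{equation}
\log S=\sum_iv_i\inner{q_i}{\log(\phi_i/v_i)}.
\label{eq:logS}
\end{equation}
For any $a_1,\dots,a_m\in\Delta^{K-1}$ with mean $\bar a=\sum_iv_ia_i$, we have
\begin{equation}
\sum_iv_i\inner{a_i}{\log(\phi_i/v_i)}\le\sum_iv_i\KL(a_i\|\bar a).
\label{eq:BA}
\end{equation}
Indeed, by Jensen's inequality the left side minus the right side is
\[
\sum_{i,k:\,a_{ik}>0}v_ia_{ik}\log\frac{\phi_{ik}\bar a_k}{v_ia_{ik}}\le\log\sum_{i,k}\phi_{ik}\bar a_k=0 .
\]
Taking $a_i=q_i$ gives $\log S\le\Capa(Q)$.

\emph{\textbf{Step 3: a coupling of $v$ with itself.}}
We use a symmetric matrix scaling~\citep[cf.][]{sinkhorn1964}. Let $\epsilon=e^{-L}$, and let $J$ be the $m\times m$ matrix with ones on the diagonal and $\epsilon$ elsewhere. The function $\frac12y^\top Jy-\sum_iv_i\log y_i$ on $(0,\infty)^m$ tends to infinity at the boundary and at infinity. It therefore has a minimiser $y$, which satisfies $y_i(Jy)_i=v_i$. The matrix $\Gamma_{ij}=y_iJ_{ij}y_j$ is thus a probability distribution with both marginals equal to $v$.

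Put $\pi=\sum_{i\ne j}\Gamma_{ij}$ and $z_i=y_i/\sum_jy_j$. Then
\begin{align}
\KL(\Gamma\|v\otimes v)+L\pi
&=\sum_{i,j}\Gamma_{ij}\log\frac{y_iy_j}{v_iv_j}
=\sum_iv_i\log\frac{y_i^2}{v_i^2}
\le\log\sum_i\frac{y_i^2}{v_i}\nonumber\\
&=\log\sum_i\frac{z_i}{\epsilon+(1-\epsilon)z_i}
\le\log\frac1{\epsilon+(1-\epsilon)/m}\le\Lambda_{K,L}.
\label{eq:coupling}
\end{align}
The three inequalities use, in order, concavity of the logarithm, concavity of $z\mapsto z/(\epsilon+(1-\epsilon)z)$, and $m\le K$.

\emph{\textbf{Step 4: the diameter bound.}}
Let $a_i=\sum_j(\Gamma_{ij}/v_i)q_j$. Then $\bar a=\sum_jv_jq_j$. By~\eqref{eq:BA} and (F2),
\[
\sum_iv_i\inner{a_i}{\log(\phi_i/v_i)}\le d\sum_iv_i\KL(\Gamma_{i\cdot}/v_i\,\|\,v)=d\,\KL(\Gamma\|v\otimes v).
\]
Next, $\log(\phi_i/v_i)$ equals $\log p_i-\log g$ plus a vector with equal coordinates. That vector is orthogonal to $q_i-a_i$, and $\sum_iv_i(q_i-a_i)=0$. Hence, by (F1),
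\[
\sum_iv_i\inner{q_i-a_i}{\log(\phi_i/v_i)}=\sum_{i,j}\Gamma_{ij}\inner{q_i-q_j}{\log p_i}\le dL\pi .
\]
Adding the last two displays and using~\eqref{eq:logS} and~\eqref{eq:coupling} gives $\log S\le d\,\Lambda_{K,L}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsubsection{Setup}

We use the notation of Section~\ref{sec:general}, and write $\kappa=\kappa_{L_n}$, $b=3L_n$, $\omega=\lambda/4$ and $\mathfrak C_n=\min\{\widehat{\mathfrak R}_n,\widehat{\mathfrak D}_n\}$. The letter $c$ denotes universal constants.

Log-softmax is $2$-Lipschitz in the supremum norm, and smoothing does not increase the absolute logarithm of a ratio of coordinates. Also $\tilde f_s\ge nf_s/(n+1)$. Therefore
\begin{equation}
\|\log\tilde f_s(x)-\log\tilde f_{s'}(x)\|_\infty\le2\|s(x)-s'(x)\|_\infty,\qquad
R_0(\tilde f_s)\le R_0(f_s)+\frac1n .
\label{eq:smooth}
\end{equation}
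Members of $\cA$ have coordinates in $[e^{-L_n}/K,e^{L_n}/K]$, and $0\le\kappa\le L_n$. Hence $|\xi|\le b$ on $\cQ\times\cA\times\cA$. The function $\xi$ is jointly continuous and convex in $g$. It is $1$-Lipschitz in $\log p$ for the supremum norm.

\subsubsection{Ingredients}

\begin{lemma}[Scalar Inequalities]
\label{lem:scalar}
On $[-b,b]$, the function $\psi_2$ is convex, increasing and $2$-Lipschitz. For $|y|\le b$ and $j\in\{1,2\}$,
\[
\psi_4(y)\le e^y-1,\qquad e^{\pm\omega\psi_j(y)}\le1\pm\omega\psi_j(y)+\omega\lambda y^2 .
\]
\end{lemma}

\begin{proof}
Since $4\lambda=1/(b+2)$, we have $\psi_2'(y)=1+4\lambda y\in(0,2)$. The first inequality follows from $e^y\ge1+y+y^2/2$ when $y\ge0$, and from~\eqref{eq:pade} when $y\le0$. For the second, note that $|\psi_j(y)|\le2|y|$ and $2\omega b\le1$. Now apply $e^z\le1+z+z^2$ for $|z|\le1$, together with $4\omega^2=\omega\lambda$.
\end{proof}

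\begin{lemma}[One Prediction against All Competitors]
\label{lem:one}
For every finitely supported distribution of $Q$ on $\cQ$, there is $g\in\cA$ such that $\E\,\psi_4(\xi(Q,p,g))\le0$ for all $p\in\cA$.
\end{lemma}

\begin{proof}
Each $h_p(g)=\E\,e^{\xi(Q,p,g)}$ is continuous and convex on $\cA$. Let $\mu$ be finitely supported on $\cA$, and let $g$ be its mean. Proposition~\ref{prop:mix} gives $\E_{p\sim\mu}h_p(g)\le1$. By (F3), a single $g$ satisfies $h_p(g)\le1$ for all $p$. The claim follows from $\psi_4(y)\le e^y-1$.
\end{proof}

\begin{lemma}[Value of the Game]
\label{lem:game}
The game~\eqref{eq:payoff} has a minimax strategy that is jointly measurable in the inputs and the past labels. If $x_1,\dots,x_m$ are any $m$ of the $n$ sample inputs, in any order, this strategy ensures $\Pi\le c\,n\,\mathfrak C_n$ for all $Q_1,\dots,Q_m$.
\end{lemma}

\begin{proof}
\emph{\textbf{Step 1: existence.}}
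The payoff depends on the inputs only through the closure $T\subseteq\cA^m$ of $\{(\tilde f_s(x_t))_{t\le m}:s\in\cS\}$. Separability of $\cS$ makes $T$ a measurable function of the inputs for the Hausdorff metric. The payoff is jointly continuous in $T$ and the moves, and both move sets are compact. Backward induction therefore produces continuous value functions, and the measurable maximum theorem supplies Borel optimal moves.

\emph{\textbf{Step 2: duality.}}
Fix the inputs. The set of all strategies is a product of copies of $\cA$, one for each history of labels, so it is compact and convex. For a fixed label sequence, $\Pi$ is continuous in the strategy, and convex by Lemma~\ref{lem:scalar}. By (F3), it suffices to find, for each finitely supported law of $(Q_1,\dots,Q_m)$, a strategy with $\E\Pi\le c\,n\,\mathfrak C_n$.

Fix such a law, and write $\E_{t-1}$ for expectation given $Q_1,\dots,Q_{t-1}$. Choose $g_t$ by applying Lemma~\ref{lem:one} to the conditional law of $Q_t$. Put $\xi_t(s)=\xi(Q_t,\tilde f_s(x_t),g_t)$ and
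\[
G_s=\sum_{t=1}^m\big\{\psi_2(\xi_t(s))-\E_{t-1}\psi_2(\xi_t(s))\big\},\qquad
W_s=\sum_{t=1}^m\E_{t-1}[\xi_t(s)^2] .
\]
Since $\psi_2(y)=\psi_4(y)-2\lambda y^2$, the choice of $g_t$ gives
\begin{equation}
\Pi\le\sup_{s}\,(G_s-2\lambda W_s).
\label{eq:offset}
\end{equation}
By~\eqref{eq:smooth}, for any $Q$ and $g$, the map $s\mapsto\xi(Q,\tilde f_s(x_t),g)$ is $2$-Lipschitz in $s(x_t)$ for the supremum norm. Its composition with $\psi_2$ is $4$-Lipschitz.

\emph{\textbf{Step 3: the Rademacher bound.}}
We may assume $\widehat{\mathfrak R}_n<\infty$, so the logits are bounded on the sample. Let $F$ and $h$ be bounded functions on $\cS$ with $|h(s)-h(s')|\le8\|s(x_t)-s'(x_t)\|_2$. Let $\sigma$ be a uniform sign and $\sigma_t$ a vector of $K$ independent uniform signs. Khintchine's inequality $\|z\|_2\le\sqrt2\,\E|\inner{\sigma_t}z|$ gives
\begin{align}
\E\sup_s\{F(s)+\sigma h(s)\}
&=\tfrac12\sup_{s,s'}\{F(s)+F(s')+h(s)-h(s')\}\nonumber\\
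&\le\tfrac12\,\E\sup_{s,s'}\big\{F(s)+F(s')+8\sqrt2\,|\inner{\sigma_t}{s(x_t)-s'(x_t)}|\big\}\nonumber\\
&=\E\sup_s\big\{F(s)+8\sqrt2\inner{\sigma_t}{s(x_t)}\big\}.
\label{eq:contract}
\end{align}
In the last step, the absolute value can be removed by exchanging $s$ and $s'$.

We replace the summands of $G_s$ in the order $t=m,\dots,1$. At stage $t$, condition on $Q_1,\dots,Q_{t-1}$ and on the sign vectors already introduced. All other summands then form a fixed function $F(s)$, and $g_t$ is fixed. Let $Q_t'$ be a conditionally independent copy of $Q_t$, and set
\[
h(s)=\psi_2(\xi(Q_t,\tilde f_s(x_t),g_t))-\psi_2(\xi(Q_t',\tilde f_s(x_t),g_t)).
\]
By Jensen's inequality and exchangeability of $(Q_t,Q_t')$, replacing the $t$-th summand by $\sigma h(s)$ cannot decrease the expected supremum. Inequality~\eqref{eq:contract} then replaces it by $8\sqrt2\inner{\sigma_t}{s(x_t)}$, which involves no labels. After all $m$ stages,
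\[
\E\Pi\le\E\sup_sG_s\le8\sqrt2\,\E\sup_s\sum_{t=1}^m\inner{\sigma_t}{s(x_t)}\le8\sqrt2\,n\,\widehat{\mathfrak R}_n .
\]
The last inequality restores the omitted inputs by Jensen's inequality.

\emph{\textbf{Step 4: the entropy bound.}}
Fix $0<a\le\gamma$ for which the expression defining $\widehat{\mathfrak D}_n$ is finite. Put $\gamma_j=2^{-j}\gamma$, and let $j_*$ be the least $j\ge0$ with $\gamma_j<4a$. For $j\le j_*$, let $s^j$ be a point nearest to $s$ in a minimal $\gamma_j$-cover. The inequality $y^2\ge z^2/2-(y-z)^2$ gives $W_s\ge W_{s^0}/2-4n\gamma^2$. Since $8\lambda\le1$,
\begin{equation}
G_s-2\lambda W_s\le(G_{s^0}-\lambda W_{s^0})+(G_s-G_{s^0})+n\gamma^2 .
\label{eq:split}
\end{equation}

For a fixed $s$, Lemma~\ref{lem:scalar} gives
\[
\E_{t-1}e^{\omega\psi_2(\xi_t(s))}\le\exp\big(\omega\,\E_{t-1}\psi_2(\xi_t(s))+\omega\lambda\,\E_{t-1}[\xi_t(s)^2]\big).
\]
Thus $\E\exp(\omega(G_s-\lambda W_s))\le1$. The expected supremum of the first term in~\eqref{eq:split} is therefore at most $\omega^{-1}\log N(\gamma)$.

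For the second term, $G_s-G_{s'}$ is a sum of martingale differences bounded by $8\|s(x_t)-s'(x_t)\|_\infty$. It is at most $8n\|s-s'\|_n$ in absolute value. By Hoeffding's lemma, it is also sub-Gaussian with variance proxy $64n\|s-s'\|_n^2$. Write
\[
G_s-G_{s^0}=(G_s-G_{s^{j_*}})+\sum_{j=1}^{j_*}(G_{s^j}-G_{s^{j-1}}).
\]
The $j$-th link ranges over at most $N(\gamma_j)^2$ pairs, each at distance at most $3\gamma_j$. The sub-Gaussian maximal inequality gives
\[
\E\sup_s(G_s-G_{s^0})\le32na+c\sqrt n\sum_{j=1}^{j_*}\gamma_j\sqrt{\log N(\gamma_j)}
\le32na+2c\sqrt n\int_a^\gamma\sqrt{\log N(\varepsilon)}\,d\varepsilon .
\]
Here we used that $\gamma_{j_*+1}\ge a$ when $j_*\ge1$. Finally, $\omega^{-1}=16(3L_n+2)$. Combining these bounds with~\eqref{eq:offset} and~\eqref{eq:split}, and optimising over $a$ and $\gamma$, gives $\E\Pi\le c\,n\,\widehat{\mathfrak D}_n$.
\end{proof}

\subsubsection{Proof of the Generalisation Bound}

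\begin{proof}
Fix $s\in\cS$, and put $Y_m=\xi(Q_m,\tilde f_s(X_m),\widehat g_m(X_m))$ for $m\in I$. Recall that $\widehat g_m$ takes values in $\cA$ and is a symmetric function of $Z_1,\dots,Z_{m-1}$.

\emph{\textbf{Step 1: a leave-one-out bound.}}
For $i\le m$, let $\widehat g_m^{-i}$ be the same rule trained on $Z_1,\dots,Z_m$ with $Z_i$ removed. For an ordering $\pi$ of these $m$ examples, let $g_i^\pi$ be the move of the strategy in the round of example $i$. This move does not use $Q_i$, and $\widehat g_m^{-i}(X_i)$ is the average of $g_i^\pi$ over $\pi$. Convexity of $\psi_2\circ\xi$ in its last argument and Lemma~\ref{lem:game} give
\[
\nu_m:=\frac1m\sum_{i=1}^m\psi_2\big(\xi(Q_i,\tilde f_s(X_i),\widehat g_m^{-i}(X_i))\big)\le\frac{c\,n\,\mathfrak C_n}m .
\]
Since $\sum_{m\in I}1/m\le1$ and $\mathfrak C_n\ge0$, every sample satisfies $\sum_{m\in I}\nu_m\le c\,n\,\mathfrak C_n$.

\emph{\textbf{Step 2: the reverse martingale.}}
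Let $\mathcal G_m$ be the $\sigma$-algebra of sample events that are invariant under permutations of the first $m$ examples. These $\sigma$-algebras decrease with $m$. The variable $Y_m$ is $\mathcal G_{m-1}$-measurable, and exchangeability gives $\E[\psi_2(Y_m)\mid\mathcal G_m]=\nu_m$. By Lemma~\ref{lem:scalar}, $e^{\omega\psi_1(y)}\le1+\omega\psi_2(y)$, so $\E[e^{\omega\psi_1(Y_m)}\mid\mathcal G_m]\le e^{\omega\nu_m}$. Conditioning on $\mathcal G_m$ successively, in increasing order of $m$, yields
\begin{equation}
\E\exp\Big(\omega\sum_{m\in I}\{\psi_1(Y_m)-\nu_m\}\Big)\le1 .
\label{eq:reverse}
\end{equation}

\emph{\textbf{Step 3: the forward martingale.}}
Let $\mu_m=\E[Y_m\mid Z_1,\dots,Z_{m-1}]$. By Lemma~\ref{lem:scalar}, $e^{-\omega\psi_1(y)}\le1-\omega y$. Conditioning on the past, in decreasing order of $m$, yields
\begin{equation}
\E\exp\Big(\omega\sum_{m\in I}\{\mu_m-\psi_1(Y_m)\}\Big)\le1 .
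\label{eq:forward}
\end{equation}
The Cauchy--Schwarz inequality combines~\eqref{eq:reverse} and~\eqref{eq:forward} into $\E\exp(\frac\omega2\sum_{m\in I}(\mu_m-\nu_m))\le1$. By Markov's inequality and Step 1, with probability at least $1-\delta$,
\[
\sum_{m\in I}\mu_m\le c\,n\,\mathfrak C_n+\frac2\omega\log\frac1\delta .
\]

\emph{\textbf{Step 4: from regret to risk.}}
Assumption~\ref{ass:mean} and linearity of $\ell$ in the target give $R_0(g)=\E\,\ell(g(X),q^\circ)$ for every fixed predictor $g$. Since $q^\circ\in Q$,
\[
\mu_m\ge R_0(\widehat g_m)-R_0(\tilde f_s)-\E\,\kappa(Q).
\]
Now use convexity of $R_0$, the bounds $|I|\ge n/2$ and $\kappa\le\kappa_L$, and~\eqref{eq:smooth}. With probability at least $1-\delta$,
\[
R_0(\widehat f_n)\le R_0(f_s)+\E\,\kappa_L(Q)+2c\,\mathfrak C_n+\frac{1+64(3L_n+2)\log(1/\delta)}n .
\]
Apply this along a sequence of comparators whose risks decrease to $\inf_{f\in\cF}R_0(f)$. The corresponding events are nested, so their intersection has probability at least $1-\delta$. This proves~\eqref{eq:main}.
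\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}

\begin{proof}
Let $f$ minimise $R_0$ over $\cF$, and put $V_t=1-\beta+\beta U_t(f)$. Proposition~\ref{prop:mix} and the update~\eqref{eq:update} give
\begin{equation}
\rho_t(f)\le\log U_t(f)+\kappa_L(Q_t),\qquad\prod_{t=1}^nV_t=Mw_{n+1}(f)\le M .
\label{eq:telescope}
\end{equation}
Extend the sample to independent copies $(X_t,Q_t,q_t^\circ)$ of $(X,Q,q^\circ)$.

\emph{\textbf{Part (i).}}
Here $V_t=U_t(f)$. Since $q_t^\circ\in Q_t$, \eqref{eq:telescope} implies
\[
\sum_t\ell(g_t(X_t),q_t^\circ)\le\sum_t\ell(f(X_t),q_t^\circ)+\sum_t\kappa_L(Q_t)+\log M .
\]
All terms are non-negative, and $g_t$ depends only on earlier examples. Taking expectations, dividing by $n$ and using convexity of $R_0$ proves the claim.

\emph{\textbf{Part (ii).}}
For every $f'\in\cF$, almost surely,
\[
|\rho_t(f)-\rho_t(f')|\le\max_{q\in Q_t}|\ell(f(X_t),q)-\ell(f'(X_t),q)|\le B .
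\]
Hence $|\log U_t(f)|\le B$. We claim that, for $y\le B$,
\[
(1-\beta y)(1-\beta+\beta e^y)-1=\beta\{e^y-1-y-\beta y(e^y-1)\}\ge0 .
\]
Since $y(e^y-1)\ge0$, it suffices to check the sign of the braces with $\beta$ replaced by a larger number. For $y\le0$, use $1/2$, and the claim becomes~\eqref{eq:pade}. For $0\le y\le B$, use $1/(y+2)$, and it becomes $e^y\ge1+y+y^2/2$.

It follows that $1/V_t\le1-\beta\log U_t(f)$. With $\mu_t=\E[\log U_t(f)\mid Z_1,\dots,Z_{t-1}]$, successive conditioning gives $\E\prod_t(e^{\beta\mu_t}/V_t)\le1$. By Markov's inequality and~\eqref{eq:telescope}, $\beta\sum_t\mu_t\le\log(M/\delta)$ with probability at least $1-\delta$. Assumption~\ref{ass:mean} and~\eqref{eq:telescope} also give $\mu_t\ge R_0(g_t)-R_0(f)-\E\,\kappa_L(Q)$. Averaging over $t$ and using convexity completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

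\begin{proof}
\emph{\textbf{Part (i).}}
Let $b_j=\softmax(Le_j)$. Its $j$-th coordinate is $e^{\Lambda_{K,L}}/K$, and the average of $b_1,\dots,b_K$ is $u$. Take an input $x_0$ of probability $\bar d$, inputs $x_1,\dots,x_D$ of probability $1/(n+1)$ each, and an input $x_*$ with the remaining probability. For $y=(y_0,\dots,y_D)\in\{1,\dots,K\}^{D+1}$, let $f_y(x_i)=b_{y_i}$ and $f_y(x_*)=u$. These predictors form the class.

In problem $y$, set $Q(x_0)=\Delta^{K-1}$ and $p_0(x_0)=e_{y_0}$. At every other input, set $p_0(x)=f_y(x)$ and $Q(x)=\{p_0(x)\}$. The mean diameter is $\bar d$. Draw $y$ uniformly and compare the learner with $f_y$ at each input.

The sample is independent of $y_0$. The learner's expected loss at $x_0$ is therefore at least $\log K$, while $f_y$ has loss $\log K-\Lambda_{K,L}$. At every other input, the loss difference is a relative entropy and is non-negative. For $1\le i\le D$, the input $x_i$ is absent from the sample with probability $(1-\frac1{n+1})^n\ge1/e$. On that event the sample is independent of $y_i$, so the expected difference at $x_i$ is at least $\log K-H(b_1)=\KL(b_1\|u)$. Summing over inputs proves the bound on average over $y$, and hence for some $y$.

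Suppose $L\ge\log K$. Then $b_{11}\ge K/(2K-1)>1/2$, so $\TV(b_1,u)\ge1/6$, and Pinsker's inequality gives $\KL(b_1\|u)\ge1/18$. Also $H(b_1)\le\log2+\frac12\log K$. Using the first bound for $K\le4$ and the second for $K\ge5$ gives $\KL(b_1\|u)\ge(\log K)/25$. The stated estimate follows from $D\log K=\log(M/K)$ and $25e<68$.

Finally, let $D=0$. Every output has $\widehat f_j(x_0)\le1/K$ for some $j$, and the law of the output does not depend on $y_0$. Hence, for some $j$, this event has probability at least $1/K$. On this event, the excess risk in the problem $y_0=j$ is at least $\Lambda_{K,L}\,\bar d$.

\emph{\textbf{Part (ii).}}
Let
\[
\Capa_M(Q)=\max_{q_1,\dots,q_M\in Q}\Big\{H\Big(\frac1M\sum_iq_i\Big)-\frac1M\sum_iH(q_i)\Big\}.
\]
Rounding mixture weights to multiples of $1/M$ shows that $\Capa_M(Q)\to\Capa(Q)$ as $M\to\infty$. By bounded convergence, some $M$ satisfies $\E\Capa_M(Q(X))\ge\E\Capa(Q(X))-\varepsilon/2$. The measurable maximum theorem gives measurable maximisers $q_1(x),\dots,q_M(x)$, whose average we denote by $\bar q(x)$. Let the class consist of
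\[
f_i=e^{-\varepsilon/2}q_i+(1-e^{-\varepsilon/2})u,\qquad i=1,\dots,M .
\]
Their logits $\log f_i$ are bounded. When $p_0=q_i$, we have $R_0(f_i)\le\E H(q_i(X))+\varepsilon/2$. The risk of any predictor $g$, averaged over these $M$ choices of $p_0$, is $\E\,\ell(g(X),\bar q(X))\ge\E H(\bar q(X))$. The law of the sample is the same for all $M$ choices. The average expected excess risk is therefore at least $\E\Capa_M(Q(X))-\varepsilon/2$, which proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:necessary}}
\label{app:necessary}

\begin{proof}
\emph{\textbf{Part (i).}}
Let each head choose between
\[
f=\softmax(Le_1+Le_2)\qquad\text{and}\qquad f'=\softmax(Le_1+(L-\tau)e_3).
\]
Their normalising constants $S$ and $S'$ satisfy $e^{-\tau}S\le S'<S$. On $Q_{\alpha,1}$, the worst-case and best-case losses of $f$ are $\log S-\alpha L$ and $\log S-L$. Those of $f'$ are $\log S'-\alpha L$ and $\log S'-L$. Both heads therefore select $f'$, and $\bar f=f'$. For $p_0=\alpha e_1+(1-\alpha)e_2\in Q_{\alpha,1}$,
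\[
R_0(f')-R_0(f)=(\log S'-\alpha L)-(\log S-L)\ge(1-\alpha)L-\tau=L\bar d-\tau .
\]

\emph{\textbf{Part (ii).}}
Put $d=4/(L+2)$ and define
\begin{align*}
s^{(1)}&=-(0,1,L,L/2),& Q^{(1)}&=\conv\{e_1,(1-d)e_1+de_3\},\\
s^{(2)}&=-(1,0,L/2,L),& Q^{(2)}&=\conv\{e_2,(1-d)e_2+de_4\}.
\end{align*}
Both logit vectors have normalising constant $S=1+e^{-1}+e^{-L/2}+e^{-L}$, and $\log S<0.42$. Take $40n$ equally likely inputs. The backbone is an arbitrary map from the inputs to $\{s^{(1)},s^{(2)}\}$, and both heads apply the softmax. A problem is a map $y$ from the inputs to $\{1,2\}$, with $Q(x)=Q^{(y(x))}$ and $p_0(x)=e_{y(x)}$. Then $\bar d=d$, and all admissible losses are at most $\log S+dL<5$.

Since the heads agree, $j_\theta(x)$ is the cross-entropy against the midpoint of the segment $Q(x)$. It equals $\log S+dL/2$ when the backbone outputs $s^{(y(x))}$, and $\log S+1-d/2+dL/4$ otherwise. The choice of $d$ makes these values equal, and they are below $3$. Thus $\mathcal J_Q$ consists of one constant function, and $\mathfrak R_n(\mathcal J_Q)\le3/\sqrt n$.

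The best risk in the class is $\log S$. Draw $y$ uniformly. The inputs absent from the sample have total probability at least $39/40$, and at each of them the learner's expected loss is at least $\log2$. Its expected excess risk is therefore at least $\frac{39}{40}\log2-0.42>\frac14>Ld/16$ on average over $y$, and hence for some $y$.
\end{proof}

\end{document}
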